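# Monotonicity of spectral fluctuations in the orthogonal to unitary crossover and in the Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover ensembles are used to infer the strength of time-reversal symmetry breaking from a spectrum. This presumes that the spectral fluctuations change monotonically along the crossover. We prove such monotonicity for the circular orthogonal to unitary crossover in every dimension $N$, and for its bulk limit, the Pandey–Mehta process. The number of levels in any interval and the spacings of all orders decrease in the convex order. In particular, gap probabilities, number variances and spacing variances decrease strictly. The proof rests on an exact identity: folded about a point, the spectrum splits into two stationary Dyson motions that start interlaced and then evolve independently. By a separate argument, the same counts and spacings decrease in the convex order with the Dyson index, for all circular $\beta$-ensembles and for the $\mathrm{Sine}_\beta$ processes. As an application, we show that a sum of mean spacing ratios equals $1/\beta$ for $\mathrm{Sine}_\beta$ with $\beta\ge1$, and stays between its unitary and orthogonal values throughout the bulk crossover. Monotonicity of the mean ratio of two consecutive spacings is not proved.

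## I. Introduction

The local spectral fluctuations of quantum chaotic systems are described by Dyson's three classes of random matrices [1–4]. When time-reversal symmetry is only weakly broken, the statistics are neither orthogonal nor unitary. Pandey and Mehta found all the correlation functions of this crossover for Gaussian matrices [5], and Pandey and Shukla did so for the circular ensembles [6]. The resulting bulk process also governs the Laguerre and Jacobi crossovers [7]. Its universality for Wigner matrices was proved recently [8], and counting fluctuations in the Gaussian crossover have been analyzed in Ref. [9].

In applications, one measures a statistic such as the number variance or the spacing distribution and reads off the crossover parameter [10]. The ratio of consecutive spacings [11,12] is attractive for this purpose because it needs no unfolding. Sarkar, Kothiyal and Kumar [13] computed its crossover distribution for $3\times3$ matrices. They also found numerically that, for large matrices, averages and entire distributions move steadily from the orthogonal to the unitary values. Intermediate statistics are often fitted in the same spirit with a continuous Dyson index $\beta$ [14].

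These procedures take for granted that a larger parameter means a more rigid spectrum. The exact formulas do not show this, since they involve Fredholm Pfaffians of oscillating kernels. Some statistics in fact move the wrong way, as we shall see in Sec. IV. Stochastic comparisons in $\beta$ are known for the largest eigenvalue [15], but we know of no earlier ordering of the bulk counting and spacing distributions in either parameter.

In this paper we establish that ordering. We write $X\succeq X'$ if $\langle\varphi(X)\rangle\ge\langle\varphi(X')\rangle$ for every convex $\varphi$. This is the convex order. Let $X$ be the number of levels in an interval, or the sum of $k$ consecutive spacings, at unit density. Let $\mathrm{PM}_\Lambda$ be the Pandey–Mehta process with parameter $\Lambda$. We prove that the laws of $X$ satisfy

$$
\text{Poisson}\succeq \mathrm{Sine}_\beta\succeq \mathrm{GOE}\succeq \mathrm{PM}_\Lambda\succeq \mathrm{PM}_{\Lambda'}\succeq \mathrm{GUE}\succeq \mathrm{Sine}_{\beta'}
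$$

whenever $\beta\le1$, $\Lambda\le\Lambda'$ and $\beta'\ge2$. The whole family $\mathrm{Sine}_\beta$ is ordered as well. Every comparison already holds for the circular ensembles of finite dimension.

The main step is a splitting identity for the absolute values of the levels. Its two endpoints are known. The folded unitary ensemble is a union of two independent ensembles [16], and the folded orthogonal ensemble consists of two interlaced ones [17]. Mehta and Pandey also separated even and odd functions in evaluating the crossover gap probability [5]. We show that the entire crossover is the loss of correlation between two stationary diffusions. We then use the principle that positive dependence decays monotonically in reversible, order-preserving dynamics [18].

The paper is arranged as follows. Section II defines the model and the fluctuation measures. Section III proves the splitting, and Sec. IV deduces the monotonicity for finite $N$. Section V takes the bulk limit. Section VI treats the Dyson index, and Sec. VII gives consequences for spacing ratios. Section VIII concludes.

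## II. Model for the COE–CUE crossover

Let $N\ge2$ and $\Delta(\theta)=\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|$. At $t=0$ the eigenangles have density proportional to $\Delta$, which is the circular orthogonal ensemble (COE). They then follow Dyson's Brownian motion

$$
d\theta_i=\sqrt2\,dB_i+\sum_{j\ne i}\cot\frac{\theta_i-\theta_j}{2}\,dt . \tag{1}
$$

The levels never collide. Their law is invariant under rotations and reflection, and it tends to the circular unitary ensemble (CUE) as $t\to\infty$ [1,6].

We use the standard determinantal solution of Eq. (1) [3,6,19]. Put

$$
\mathcal Q=\mathbb Z+\tfrac{N-1}{2},\qquad
\mathcal Q_0=\{q\in\mathcal Q:|q|<N/2\},\qquad
\mathcal E=\sum_{q\in\mathcal Q_0,\;q>0}q^2,
$$

$$
p_t(\theta,\theta')=\frac1{2\pi}\sum_{q\in\mathcal Q}e^{-tq^2+iq(\theta-\theta')} .
$$

With the angles listed in increasing order in $(-\pi,\pi)$, the transition density is

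$$
e^{2\mathcal Et}\,\frac{\Delta(\theta')}{\Delta(\theta)}\,\det[p_t(\theta_i,\theta_j')] . \tag{2}
$$

On this domain, $\Delta$ is a constant multiple of the determinant formed from the $N$ functions $\cos q\theta$ ($q\ge0$) and $\sin q\theta$ ($q>0$), with $q\in\mathcal Q_0$.

For any rotation-invariant ensemble, we unfold by $x_i=N\theta_i/2\pi$ and extend by $x_{i+N}=x_i+N$. Let $n(s)$ be the number of levels in an interval of length $s$. Let $S_k=x_{i+k}-x_i$, with $i$ chosen uniformly. Then $\langle n(s)\rangle=s$ and $\langle S_k\rangle=k$.

If $(x,x+s]$ contains $n$ levels, exactly $(k-n)_+$ indices $i$ satisfy both $x_i\le x$ and $x_{i+k}>x+s$. Averaging over $x$ gives

$$
G_k(s):=\big\langle (k-n(s))_+\big\rangle=\big\langle (S_k-s)_+\big\rangle . \tag{3}
$$

For example, $G_1(s)$ is the gap probability.

For variables with equal means, it suffices to test the convex order on the functions $(X-a)_+$, or equivalently on $(a-X)_+$. For integer variables, integer $a$ suffice. Hence all the $n(s)$ and all the $S_k$ decrease in the convex order once all the $G_k(s)$ decrease. Only $1\le k\le N-1$ and $0<s<N$ need to be considered.

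## III. Exact splitting of the folded spectrum

Let $N_+=\lceil N/2\rceil$ and $N_-=\lfloor N/2\rfloor$. For increasing vectors $y\in(0,\pi)^{N_+}$ and $z\in(0,\pi)^{N_-}$, define

$$
\Psi_+(y)=\big|\det[\cos qy_i]_{q\in\mathcal Q_0,\,q\ge0}\big|,\qquad
\Psi_-(z)=\big|\det[\sin qz_i]_{q\in\mathcal Q_0,\,q>0}\big| .
$$

Expanding in Chebyshev polynomials gives

$$
\Psi_\pm(y)\propto\prod_i w_\pm(y_i)\prod_{i<j}(\cos y_i-\cos y_j). \tag{4}
$$

Here $(w_+,w_-)=(\cos\frac y2,\sin\frac y2)$ for even $N$, and $(w_+,w_-)=(1,\sin y)$ for odd $N$. The probability densities $\pi_\pm\propto\Psi_\pm^2$ are those of the nontrivial eigenangles on the two components of $O(N+1)$.

The functions $p_t^\pm(y,y')=p_t(y,y')\pm p_t(y,-y')$ are heat kernels on $(0,\pi)$. They are absorbing at the endpoints where $w_\pm$ vanishes and reflecting at the others. Let $P_t^\pm$ be the Markov semigroups with transition densities

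$$
e^{\mathcal Et}\,\frac{\Psi_\pm(y')}{\Psi_\pm(y)}\,\det[p_t^\pm(y_i,y_j')] . \tag{5}
$$

By the Karlin–McGregor formula [19], they describe the Dyson motions

$$
dy=\sqrt2\,dB+2\nabla\ln\Psi_\pm(y)\,dt, \tag{6}
$$

with reflection at the reflecting endpoints. These motions never reach the zeros of $\Psi_\pm$, and they are reversible with respect to $\pi_\pm$.

We write $y\prec z$ for the interlacing $y_1<z_1<y_2<z_2<\cdots$.

**Theorem 1.** *Let $(Y(0),Z(0))$ have density proportional to $\Psi_+(y)\Psi_-(z)\mathbf 1\{y\prec z\}$. Given these initial values, let $Y$ and $Z$ evolve independently under $P^+_t$ and $P^-_t$. Then the processes*

$$
\{|\theta_1(t)|,\dots,|\theta_N(t)|\}\qquad\text{and}\qquad Y(t)\cup Z(t)
$$

*have the same finite-dimensional distributions. Moreover, $Y(t)$ has law $\pi_+$ and $Z(t)$ has law $\pi_-$ for every $t\ge0$.*

*Proof.* We first derive two integral identities. Let $u_1,\dots,u_{N_+}$ be even and $v_1,\dots,v_{N_-}$ be odd integrable functions on $(-\pi,\pi)$. Put $V_b(y)=\int_y^\pi v_b$. For odd $N$, put also $V_{N_+}=1$. Subtracting consecutive rows of the $N_+\times N_+$ determinant below gives

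$$
\det[V_b(y_i)]=\pm\int_{z:\,y\prec z}\det[v_b(z_j)]\,dz . \tag{7}
$$

Here and below, the signs depend only on $N$.

De Bruijn's formula [20] states that the integral of $\det[f_a(\theta_i)]$ over $\theta_1<\dots<\theta_N$ is the Pfaffian of the matrix

$$
\iint\operatorname{sgn}(\theta'-\theta)f_a(\theta)f_b(\theta')\,d\theta\,d\theta' .
$$

For odd $N$, the matrix is bordered by the numbers $\int f_a$. Take $(f_a)=(u_1,\dots,u_{N_+},v_1,\dots,v_{N_-})$. The entries between functions of equal parity vanish. The entry between $u_a$ and $v_b$ is $4\int_0^\pi u_aV_b$. The border entries are $2\int_0^\pi u_a$ and $0$.

The Pfaffian is therefore $\pm2^N\det[\int_0^\pi u_aV_b]$. Andréief's identity and Eq. (7) now give

$$
\int_{\theta_1<\dots<\theta_N}\det[f_a(\theta_i)]\,d\theta
=\pm2^N\iint_{y\prec z}\det[u_a(y_i)]\,\det[v_b(z_j)]\,dy\,dz . \tag{8}
$$

Next, fix $0\le t_1<\dots<t_m$ and bounded even functions $\phi_1,\dots,\phi_m$ on $(-\pi,\pi)$. The averages

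$$
\mathcal A=\Big\langle\prod_{l=1}^m\prod_{i=1}^N\phi_l(\theta_i(t_l))\Big\rangle
$$

determine the finite-dimensional distributions of the folded process.

Insert Eq. (2) into $\mathcal A$. The initial density cancels the first factor $1/\Delta$, and the intermediate factors $\Delta$ telescope. We integrate out the times $t_m,\dots,t_1$ with Andréief's identity. This shows that $\mathcal A$ is a constant multiple of $e^{2\mathcal Et_m}$ times the left side of Eq. (8), with

$$
u_q=\mathcal T\cos(q\,\cdot),\qquad v_q=\mathcal T\sin(q\,\cdot),\qquad
\mathcal T=p_{t_1}\phi_1\,p_{t_2-t_1}\phi_2\cdots p_{t_m-t_{m-1}}\phi_m .
$$

These functions have the required parities, because $\mathcal T$ commutes with reflection.

On even and odd functions, $p_t$ acts as $p_t^+$ and $p_t^-$, respectively. The same use of Andréief's identity, now with Eq. (5), gives

$$
e^{\mathcal Et_m}\det[u_q(y_i)]=\pm\Psi_+(y)\Big\langle\prod_{l,i}\phi_l(Y_i(t_l))\;\Big|\;Y(0)=y\Big\rangle ,
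$$

and likewise for $v$ and $Z$. By Eq. (8), $\mathcal A$ is a constant multiple of the corresponding average for $Y\cup Z$. Taking all $\phi_l=1$ shows that the constant is one.

It remains to identify the marginals. Let $I$ be any set of $N_-$ positive elements of $\mathcal Q$. Put $I^+=I$ for even $N$, and $I^+=I\cup\{0\}$ for odd $N$. For $v=\sin q\theta$ we have $V=(\cos qy-\cos q\pi)/q$. The constant $\cos q\pi$ vanishes for even $N$, and the column of ones removes it for odd $N$. Thus Eq. (7) becomes

$$
\int_{z:\,y\prec z}\det[\sin qz_j]_{q\in I}\,dz=\pm\Big(\prod_{q\in I}\frac1q\Big)\det[\cos qy_i]_{q\in I^+}. \tag{9}
$$

When $I$ is the positive part of $\mathcal Q_0$, this says that $Y(0)$ has law $\pi_+$.

The functions $\chi^-_I=\det[\sin qz_j]_{q\in I}/\Psi_-$ form an orthogonal basis of $L^2(\pi_-)$. They span the symmetric polynomials in the $\cos z_j$. Define $\chi^+$ in the same way with cosines, and put

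$$
(\Gamma g)(y)=\langle g(Z(0))\mid Y(0)=y\rangle .
$$

By Eq. (9), $\Gamma\chi_I^-$ is a multiple of $\chi^+_{I^+}$. Hence $\langle\chi_I^-(Z(0))\rangle=0$ whenever $\chi^-_I$ is not constant, and so $Z(0)$ has law $\pi_-$. Since $\pi_\pm$ are invariant, the theorem follows. ∎

The functions $\chi_I^-$ and $\chi^+_{I^+}$ are eigenfunctions of $P_t^-$ and $P_t^+$ with the same eigenvalue, $\exp[-t(\sum_{q\in I}q^2-\mathcal E)]$. As $\Gamma$ is a contraction from $L^2(\pi_-)$ to $L^2(\pi_+)$, we also obtain

$$
\Gamma P_t^-=P_t^+\Gamma . \tag{10}
$$

The splitting holds for the Gaussian model of Ref. [13] as well. Let $H_1$ be real symmetric and $H_2$ complex Hermitian, independent, with densities proportional to $e^{-\operatorname{tr}H^2/2}$. The unitary Ornstein–Uhlenbeck motion started from $H_1$ is distributed at time $t$ as $e^{-2t}(H_1+\lambda H_2)$, where $\lambda^2=(e^{4t}-1)/2$. Replace $(-\pi,\pi)$ by $\mathbb R$, the trigonometric functions by Hermite functions, and $p_t$ by $e^{t(\partial^2-x^2)}$. The proof of the first assertion of Theorem 1 is then unchanged. Equation (9) is special to the circle, so we claim neither stationarity nor monotonicity for Gaussian matrices of finite size.

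## IV. Monotonicity in the crossover parameter

By Theorem 1, only the dependence between $Y$ and $Z$ changes during the crossover. We now show that it weakens monotonically. Vectors are ordered coordinatewise.

**Lemma 2.** *The operators $P_t^+$ and $\Gamma$ map bounded increasing functions to increasing functions.*

*Proof.* By Eq. (4), for $i\ne j$,

$$
\partial_i\partial_j\ln\Psi_\pm=\frac{\sin y_i\,\sin y_j}{(\cos y_i-\cos y_j)^2}\ge0 . \tag{11}
$$

Drive two solutions $y,\tilde y$ of Eq. (6) by the same Brownian motion, with $y(0)\le\tilde y(0)$, and put $\delta=y-\tilde y$. Stop when either solution comes within $\varepsilon$ of the zeros of $\Psi_+$. Until then, the difference of the drifts is $A\delta$. The matrix $A$ is bounded and, by Eq. (11), has nonnegative off-diagonal entries.

Reflection can increase $\delta_i$ only when $y_i=0$ or $\tilde y_i=\pi$, and in both cases $\delta_i\le0$. Therefore

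$$
d\sum_i(\delta_i)_+^2\le C_\varepsilon\sum_i(\delta_i)_+^2\,dt .
$$

Gronwall's inequality and the limit $\varepsilon\to0$ give $y(t)\le\tilde y(t)$ for all $t$. This proves the claim for $P_t^+$.

Given $Y(0)=y$, the density $\rho_y$ of $Z(0)$ is proportional to $\Psi_-$ on the box $\prod_j(y_j,y_{j+1})$. For even $N$, the last endpoint is $\pi$. Let $y\le\tilde y$, and let $z,\tilde z$ lie in the respective boxes. Then $z\wedge\tilde z$ lies in the first box and $z\vee\tilde z$ in the second. Equation (11) gives

$$
\rho_y(z)\,\rho_{\tilde y}(\tilde z)\le\rho_y(z\wedge\tilde z)\,\rho_{\tilde y}(z\vee\tilde z).
$$

The Holley–Preston theorem [21] states that this inequality implies $\int g\rho_y\le\int g\rho_{\tilde y}$ for every bounded increasing $g$. ∎

**Lemma 3.** *Let $f$ and $g$ be bounded, and both increasing or both decreasing. Then*

$$
C(t)=\operatorname{Cov}\big(f(Y(t)),\,g(Z(t))\big)
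$$

*is nonincreasing and tends to zero. If $C(0)>0$, it is strictly decreasing.*

*Proof.* We may assume that $f$ and $g$ are increasing and have mean zero. Conditional independence and Eq. (10) give

$$
C(t)=\int (P_t^+f)\,(\Gamma P_t^-g)\,d\pi_+=\int (P_t^+f)\,(P_t^+\Gamma g)\,d\pi_+ .
$$

In the basis $\chi^+$, this is an absolutely convergent sum of decaying exponentials. Thus $C$ is continuous on $[0,\infty)$, is analytic on $(0,\infty)$, and tends to zero.

The generator of $P_t^+$ is $L=\nabla^2+2\nabla\ln\Psi_+\cdot\nabla$. For polynomials $F,F'$ in the $\cos y_i$, integration by parts gives

$$
\int F\,LF'\,d\pi_+=-\int\nabla F\cdot\nabla F'\,d\pi_+ .
$$

There are no boundary terms, because on each face either $\Psi_+$ or the normal derivative vanishes. For $t>0$, this identity shows that the expansions of $P_t^+f$ and $P_t^+\Gamma g$ converge in $L^2(\pi_+)$ together with their gradients. Consequently,

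$$
C'(t)=-2\int\nabla(P_t^+f)\cdot\nabla(P_t^+\Gamma g)\,d\pi_+ .
$$

By Lemma 2, both gradients have nonnegative components, so $C'\le0$. If $C(0)>0$, then $C$ is not constant, and by analyticity it is not constant on any interval. ∎

**Theorem 4.** *In the COE–CUE crossover of any dimension $N\ge2$, the function $G_k(s)$ is strictly decreasing in $t$ for all $1\le k\le N-1$ and $0<s<N$. Hence $n(s)$ and $S_k$ decrease in the convex order. So does $\sum_ih(|\theta_i|)$, for every bounded monotone function $h$ on $[0,\pi]$.*

*Proof.* By rotation invariance, we may count the levels in $(-\ell,\ell)$, where $\ell=\pi s/N$. By Theorem 1, $n(s)$ is distributed as $n_++n_-$, where $n_+$ and $n_-$ count the points of $Y(t)$ and $Z(t)$ below $\ell$. For nonnegative integers,

$$
(n_++n_--k)_+=(n_+-k)_++(n_--k)_++\sum_{\substack{a,b\ge1\\a+b=k+1}}\mathbf 1\{n_+\ge a\}\,\mathbf 1\{n_-\ge b\}.
$$

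The separate laws of $n_+$ and $n_-$ do not depend on $t$. Since $(k-n)_+=(n-k)_++k-n$, it follows that

$$
G_k(s;t)-G_k(s;\infty)=\sum_{a+b=k+1}\operatorname{Cov}\big(\mathbf 1\{Y_a(t)<\ell\},\,\mathbf 1\{Z_b(t)<\ell\}\big). \tag{12}
$$

The sum runs over $1\le a\le N_+$ and $1\le b\le N_-$, and it is not empty.

At $t=0$, interlacing makes one of the two events in each term contain the other. Their probabilities $p,p'$ lie in $(0,1)$. The covariance is therefore

$$
\min(p,p')\,[1-\max(p,p')]>0 . \tag{13}
$$

By Lemma 3, every term of Eq. (12) decreases strictly.

For the last assertion, put $A=\sum_i h(Y_i(t))$ and $B=\sum_j h(Z_j(t))$. For smooth convex $\varphi$, Hoeffding's identity (see Ref. [22]) gives

$$
\langle\varphi(A+B)\rangle=\text{const}+\iint\varphi''(a+b)\operatorname{Cov}\big(\mathbf 1\{A>a\},\mathbf 1\{B>b\}\big)\,da\,db .
$$

The constant depends only on the separate laws of $A$ and $B$. Lemma 3 applies to each covariance, and general convex $\varphi$ follow by approximation. ∎

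The monotonicity of $h$ cannot be dropped. For $N=2$, the variance of $\cos2\theta_1+\cos2\theta_2$ is $14/15$ in the COE and $1$ in the CUE.

## V. The large $N$ limit

Let $N\to\infty$ with $\Lambda=N^2t/4\pi^2$ fixed. The unfolded levels converge in law to the Pandey–Mehta process $\mathrm{PM}_\Lambda$ [3,5,6]. Its correlation functions are the quaternion determinants of the kernel

$$
\begin{pmatrix}\sigma&D\\J&\sigma\end{pmatrix}(x-x'),\qquad \sigma(r)=\frac{\sin\pi r}{\pi r},
$$

where

$$
D(r)=\frac1\pi\int_0^\pi u\sin(ru)\,e^{2\Lambda u^2}du,\qquad
J(r)=\frac1\pi\int_\pi^\infty \frac{\sin(ru)}{u}\,e^{-2\Lambda u^2}du .
$$

In particular, the two-point function is $1-\sigma^2+DJ$. The values $\Lambda=0$ and $\Lambda=\infty$ give the GOE and GUE limits. The same process describes the center of the spectrum of $H_1+\lambda H_2$, with $\Lambda=N\lambda^2/\pi^2$.

Bounding the sines by one, and using $1/u\le u/\pi^2$ in $J$, we find

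$$
|D|\le\frac{e^{2\pi^2\Lambda}}{4\pi\Lambda},\qquad |J|\le\frac{e^{-2\pi^2\Lambda}}{4\pi^3\Lambda}. \tag{14}
$$

In a stationary process of unit density, spacings are taken from a typical level, that is, under the Palm measure. Equation (3) then holds by the same counting argument.

**Theorem 5.** *For $\mathrm{PM}_\Lambda$, the function $G_k(s)$ is strictly decreasing in $\Lambda\in[0,\infty]$ for every $k\ge1$ and $s>0$. Hence $n(s)$ and $S_k$ decrease in the convex order.*

*Proof.* The function $(k-n)_+$ is bounded. Theorem 4 therefore passes to the limit and shows that $G_k(s)$ is nonincreasing.

Let $E(m;s)$ be the probability that $n(s)=m$. Then $G_k(s)$ is a finite combination of the $E(m;s)$, and each of these is an inclusion–exclusion series in the correlation functions. When the kernel is bounded, Hadamard's inequality bounds the $j$-point function by $(Cj)^{j/2}$, so the series converges uniformly. It follows that $G_k(s)$ is analytic for $\operatorname{Re}\Lambda>0$.

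As $\Lambda\downarrow0$, the kernel stays bounded and converges pointwise, so $G_k(s)$ is continuous at $0$. Multiplying $D$ by $e^{-2\pi^2\Lambda}$ and $J$ by $e^{2\pi^2\Lambda}$ leaves the correlation functions unchanged. Equation (14) then gives continuity at $\infty$. It remains to show that the two endpoint values differ.

Their difference is the limit of Eq. (12) at $t=0$. The laws $\pi_\pm$ are determinantal, and near the origin their unfolded kernels converge to $\sigma(x-x')\pm\sigma(x+x')$. On $(0,s/2)$, each of these operators has infinitely many eigenvalues, all in $(0,1)$ [2]. The limiting counts $n_\pm$ thus take every nonnegative integer value with positive probability. So $p$ and $p'$ in Eq. (13) have limits in $(0,1)$, and the difference is positive. ∎

One consequence of the ordering is that the number variance $\Sigma^2(s)$ controls the entire counting distribution.

**Corollary 6.** *For $0\le\Lambda<\Lambda'\le\infty$,*

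$$
\sum_{m\ge0}\big|E_\Lambda(m;s)-E_{\Lambda'}(m;s)\big|\le2\big[\Sigma_\Lambda^2(s)-\Sigma^2_{\Lambda'}(s)\big]\le\frac{s^2}{8\pi^4\Lambda^2}. \tag{15}
$$

*Proof.* Put $d_k=G_k(s;\Lambda)-G_k(s;\Lambda')\ge0$, with $d_k=0$ for $k\le0$. The $m$th difference of probabilities is $d_{m-1}-2d_m+d_{m+1}$. The left side is thus at most $4\sum_kd_k$. Since $\sum_{k\ge1}(n-k)_+=n(n-1)/2$, the sum $\sum_kd_k$ is half the difference of the variances.

That difference is at most $\Sigma^2_\Lambda-\Sigma^2_\infty=\iint_{[0,s]^2}DJ$, and Eq. (14) completes the proof. ∎

Reference [13] found numerically that the crossover is nearly complete at $\sqrt N\lambda\approx1.5$. At the corresponding value of $\Lambda$, the bound in Eq. (15) is less than $s^2/40$.

## VI. Monotonicity in the Dyson index

The circular $\beta$-ensemble has density proportional to $\Delta^\beta$. For $\beta=0$ the levels are independent. For $\beta>0$ the unfolded levels converge to the $\mathrm{Sine}_\beta$ process of unit density [23].

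We use the representation of Killip and Nenciu [24]. Let $\alpha_j=\rho_je^{i\gamma_j}$ for $0\le j\le N-1$, with all the $\rho_j$ and $\gamma_j$ independent. The $\gamma_j$ are uniform, $\rho_{N-1}=1$, and

$$
\mathrm{Prob}(\rho_j^2>x)=(1-x)^{\beta(N-j-1)/2},\qquad j\le N-2 . \tag{16}
$$

Define

$$
\mathcal B_0(\zeta)=\zeta,\qquad \mathcal B_{j+1}(\zeta)=\zeta\,\frac{\mathcal B_j(\zeta)-\bar\alpha_j}{1-\alpha_j\mathcal B_j(\zeta)} .
$$

Then the $N$ solutions of $\alpha_{N-1}\mathcal B_{N-1}(e^{i\theta})=1$ form the circular $\beta$-ensemble.

The argument below follows the pattern of the volatility comparison for martingale diffusions [25]. Each step of the recursion preserves a class of convex functions, and stronger noise raises their averages.

Let $\mathcal N(\vartheta)$ count the levels in $(0,\vartheta]$, and put $\mathbf e=(1,\dots,1)$. A function $F$ is submodular if $F(a\vee b)+F(a\wedge b)\le F(a)+F(b)$.

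**Theorem 7.** *Fix $N\ge2$ and $\vartheta_0,\dots,\vartheta_m\in[0,2\pi)$. Let $F:\mathbb Z^{m+1}\to\mathbb R$ be submodular, with $F(a+\mathbf e)=F(a)$. Then*

$$
\big\langle F\big(\mathcal N(\vartheta_0),\dots,\mathcal N(\vartheta_m)\big)\big\rangle
$$

*is nonincreasing in $\beta\ge0$. In particular, $n(s)$ and $S_k$ decrease in the convex order, and $G_k(s)$ decreases strictly for $1\le k\le N-1$ and $0<s<N$. For $\mathrm{Sine}_\beta$, the variables $n(s)$ and $S_k$ decrease in the convex order and are dominated by their Poisson counterparts.*

*Proof.* Let $M_\rho$ be the increasing lift to $\mathbb R$ of the circle map $w\mapsto(w-\rho)/(1-\rho w)$. Its derivative is the Poisson kernel. Let $\psi_j\in\mathbb R^{m+1}$ list a continuous argument of $\mathcal B_j(e^{i\theta})$ at the points $\vartheta=(\vartheta_0,\dots,\vartheta_m)$. Modulo multiples of $\mathbf e$, and with maps acting coordinatewise,

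$$
\psi_0=\vartheta,\qquad
\psi_{j+1}=\vartheta+M_{\rho_j}(\psi_j+\gamma_j\mathbf e),\qquad
\mathcal N(\vartheta)=\Big\lfloor\frac{\psi_{N-1}+\gamma_{N-1}\mathbf e}{2\pi}\Big\rfloor .
$$

Let $\mathcal C$ be the class of continuous submodular functions on $\mathbb R^{m+1}$ that are invariant under translations along $\mathbf e$. For $f\in\mathcal C$, define

$$
(T_\rho f)(\psi)=\int_0^{2\pi}f\big(M_\rho(\psi+\gamma\mathbf e)\big)\,\frac{d\gamma}{2\pi}.
$$

We need three facts.

(i) *The operator $T_\rho$ preserves $\mathcal C$.* Nondecreasing coordinatewise maps preserve submodularity. The integrand is $2\pi$-periodic in $\gamma$, so the average is invariant along $\mathbf e$. For the same reasons, the average of $F(\lfloor(\psi+\gamma\mathbf e)/2\pi\rfloor)$ over $\gamma$ lies in $\mathcal C$. Translation by $\vartheta$ also preserves $\mathcal C$.

(ii) *Every $f\in\mathcal C$ is convex.* By mollification we may assume that $f$ is smooth. Its Hessian has nonpositive off-diagonal entries and zero row sums. Hence

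$$
\sum_{a,b}f_{ab}\,\xi_a\xi_b=-\sum_{a<b}f_{ab}\,(\xi_a-\xi_b)^2\ge0 .
$$

(iii) *For $f\in\mathcal C$, the function $T_\rho f$ is nondecreasing in $\rho$.* With $\omega=\rho e^{-i\gamma}$, any two coordinates $\xi,\xi'$ of $\psi$ satisfy

$$
M_\rho(\xi'+\gamma)-M_\rho(\xi+\gamma)=\int_\xi^{\xi'}\frac{1-|\omega|^2}{|e^{ix}-\omega|^2}\,dx .
$$

This is harmonic in $\omega$. By (ii), the integrand of $T_\rho f$ is a convex function of such differences, so it is subharmonic in $\omega$. Its circular means are therefore nondecreasing in the radius.

Now fix the $\rho_j$ and average successively over $\gamma_{N-1},\dots,\gamma_0$. By (i), (iii) and the positivity of the operators $T_\rho$, the result is nondecreasing in each of $\rho_0,\dots,\rho_{N-2}$. By Eq. (16), these variables decrease stochastically with $\beta$. This proves the first assertion for $\beta>0$, and $\beta=0$ follows by continuity of the density.

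The choice $F(a_0,a_1)=\varphi(a_1-a_0)$, with $\varphi$ convex, orders the counts. Equation (3) then orders the spacings.

For strictness, note that $G_k(s)$ is analytic in $\beta>0$. It exceeds $(k-s)_+$ by Jensen's inequality, because $n(s)$ takes values on both sides of $k$. As $\beta\to\infty$, the $\rho_j$ with $j\le N-2$ tend to zero, the levels become equally spaced, and $G_k(s)\to(k-s)_+$. So $G_k(s)$ is not constant on any interval.

Finally, the inequalities for $G_k(s)$ pass to the limit $N\to\infty$, as in Theorem 5. ∎

Theorems 5 and 7 give the chain stated in the Introduction. The first inequality of Eq. (15) uses only the ordering, so it also holds between any two $\mathrm{Sine}_\beta$ processes.

## VII. Application to spacing ratios

The ratio of two consecutive spacings is not a convex function of a single $S_k$, so the theorems above do not order it. They do have consequences for two other statistics that need no unfolding.

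The first compares the mean of $k$ consecutive spacings with the first of them. For $\mathrm{PM}_\Lambda$, Jensen's inequality and comparison with the Poisson process give

$$
0\le\big\langle-\ln(S_k/k)\big\rangle\le\frac1k .
$$

Therefore $\langle\ln(S_k/kS_1)\rangle$ lies within $1/k$ of $\langle-\ln S_1\rangle$, uniformly in $\Lambda$. By Theorem 5, this limiting value is strictly decreasing, and so it determines $\Lambda$.

The second statistic involves the overlapping ratios of Ref. [12],

$$
r_k=\frac{x_{i+k+1}-x_{i+1}}{x_{i+k}-x_i},\qquad \mathcal R=\sum_{k\ge1}\big(\langle r_k\rangle-1\big).
$$

Here $r_1$ is the ratio studied in Ref. [13].

**Theorem 8.** *For $\mathrm{Sine}_\beta$ with $\beta\ge1$, we have $\mathcal R=1/\beta$. For $\mathrm{PM}_\Lambda$ with $0<\Lambda<\infty$,*

$$
\mathcal R=\frac12-\frac18\,\frac{d}{d\Lambda}\operatorname{Var}S_1,\qquad\text{and}\qquad \frac12\le\mathcal R\le1 .
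$$

*Proof.* We begin at finite $N$. Put

$$
g_i=x_{i+1}-x_i,\qquad c(x)=\frac\pi N\cot\frac{\pi x}{N},\qquad
b_i=\frac{\partial\ln\Delta}{\partial x_i}=-\sum_{k=1}^{N-1}c(x_{i+k}-x_i).
$$

With $S_k'=x_{i+k+1}-x_{i+1}$, define

$$
W_k=(S_k-S_k')\,[c(S_k')-c(S_k)]\ge0,\qquad \mathcal R_N=\frac14\sum_{k=1}^{N-1}\langle W_k\rangle .
$$

Pair the term $(i,k)$ with $(i+k,N-k)$, and use $S_k-S_k'=g_i-g_{i+k}$. This gives the first identity below, and reflection symmetry gives the second:

$$
\Big\langle\sum_ig_i(b_i-b_{i+1})\Big\rangle=2N\mathcal R_N,\qquad
\langle g\cdot\nabla\ln\Delta\rangle=N\mathcal R_N . \tag{17}
$$

On the simplex of spacings, the vector field $g\cdot\nabla=\sum_ig_i\,\partial/\partial x_i$ has divergence $-N$. For a smooth density $\varrho$ that vanishes on the boundary, integration by parts therefore gives

$$
\langle g\cdot\nabla\ln\varrho\rangle=N . \tag{18}
$$

For $\varrho\propto\Delta^\beta$, this yields $\mathcal R_N=1/\beta$.

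In the crossover, Eq. (2) gives $\varrho\propto\Delta\,U$. Here $U(x)$ is the probability that independent Brownian motions started at $x$ stay in the convex set $x_1<\dots<x_N<x_1+N$ up to the given time. By Prékopa's theorem that marginals of log-concave functions are log-concave [26], $U$ is log-concave. Also $U(x+g)=U(x)$, since $x+g$ is a relabeling of $x$. Hence $g\cdot\nabla\ln U\ge0$, and Eqs. (17) and (18) give $\mathcal R_N\le1$.

In unfolded variables and time $\Lambda$, Eq. (1) reads $dx_i=\sqrt2\,dB_i+2b_i\,d\Lambda$. Itô's formula and Eq. (17) give

$$
\langle S_1^2\rangle_{\Lambda'}-\langle S_1^2\rangle_{\Lambda}=\int_\Lambda^{\Lambda'}(4-8\mathcal R_N)\,d\Lambda'' . \tag{19}
$$

It remains to let $N\to\infty$. By Theorems 4 and 7, convex averages of $S_k$ are at most their values for independent levels, for which $S_k/N$ has the $\mathrm{Beta}(k,N-k)$ law. Thus all positive moments of $S_1$ are bounded. Moreover, with $\|S\|=\min(S,N-S)$,

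$$
\big\langle\|S_k\|^{-4}\big\rangle\le Ck^{-4},\qquad 5\le k\le N/2 .
$$

Since $W_k\le C(g_i-g_{i+k})^2/(\|S_k\|\,\|S'_k\|)$, Hölder's inequality gives $\langle W_k\rangle\le C/k^2$ in this range.

For $k\le4$, we use

$$
W_k\le|g_i-g_{i+k}|\,\big(\|S_k\|^{-1}+\|S_k'\|^{-1}\big).
$$

The average $\langle S_1^{-3/2}\rangle$ is at most its COE value. That value is bounded in $N$, because the COE two-point function is at most $C|x|$ [2]. So these $W_k$ are bounded in $L^{5/4}$. All the bounds are uniform in $N$, $\Lambda$ and $\beta\ge1$.

Convergence in law of stationary processes, all of unit density, implies convergence of their Palm measures [27]. For fixed $k$, the bounds above and reflection symmetry therefore give

$$
\langle W_k\rangle=\langle W_{N-k}\rangle\;\longrightarrow\;\langle r_k+r_k^{-1}-2\rangle=2\big(\langle r_k\rangle-1\big).
$$

Hence $\mathcal R_N\to\mathcal R$, and Eq. (19) passes to the limit. The same bounds and the continuity of the kernel show that $\mathcal R$ is continuous in $\Lambda$, so we may differentiate. Finally, $\mathcal R\ge1/2$ because $\operatorname{Var}S_1$ decreases, by Theorem 5. ∎

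## VIII. Summary and outlook

We have shown that the folded COE–CUE crossover consists of two stationary Dyson motions whose correlation decays monotonically. As a result, level counts in intervals and spacings of all orders decrease in the convex order. This holds in every dimension and in the universal bulk limit. The same ordering holds in the Dyson index, starting from Poisson statistics. It makes the number variance a bound on changes of the full counting distribution, and it confines the summed mean ratios to lie between their unitary and orthogonal values.

Two questions are left open. We have not shown that $\langle r_1\rangle$, $\langle\min(r_1,1/r_1)\rangle$ or $\mathcal R$ is monotone in $\Lambda$. By Theorem 8, the last of these amounts to convexity of the spacing variance in $\Lambda$. We have also not treated the Brownian crossovers that start from Poisson or symplectic statistics, since Eq. (8) is specific to the orthogonal initial condition.
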